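# Bayes-efficient estimation under multiple random change points without a model for the regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a time series whose mean is switched by an unobserved exogenous process, and show that ignorance of the law of this process costs nothing to first order. We construct one estimator of the mean which uses neither the state space, the dynamics, the switching rate nor the size of the jumps. For local changes it attains the risk of the Bayes smoother that knows all of them, including the constant. If the changes are at the limit of detectability, this holds for every bounded stationary regime process of finite switching intensity, outside a countable set of signal strengths. If they are stronger, it holds under a density condition, and the optimal risk is two long-run variances per change for finitely many levels and three for a continuum of levels. For hidden Markov models there are no exceptional signal strengths. No minimal distance between the changes is assumed. The errors only have to satisfy an invariance principle, the benchmark being the Bayes risk under Gaussian errors with the same long-run variance.

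**Keywords:** regime switching model, hidden Markov model, change point, empirical Bayes, invariance principle

**AMS Subject Classification 2020:** 62G05; 62C12; 62M10; 62M20

## 1 Introduction

A series with random changes in the mean can be analyzed with or without a model for the changes. With a model, usually a hidden Markov chain, one fits the parameters and computes the posterior mean (see [Yao, 1984] or [Lai and Xing, 2011]). This smoother is optimal if the model is right. Without a model, one applies a segmentation method designed for deterministic change points.

[Kirch and Muhsal, 2014] connected the two approaches. They proved that a moving sum (MOSUM) procedure consistently estimates the number and locations of exogenous random change points under time series errors. Their theory requires all changes to be detectable and more than two bandwidths apart. This is restrictive for hidden Markov models, where the shortest of \(T\) regimes is about \(T\) times shorter than a typical one. It also leaves open how much accuracy is lost by doing without the model.

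Later work has determined optimal rates for deterministic change points. For detection and localization see [Frick et al., 2014], [Cho and Kirch, 2022] and [Verzelen et al., 2023], and for the mean see [Gao et al., 2020]. These worst-case results contain logarithmic factors and make no comparison with the Bayes smoother. For random changes, [Chan, 2023] gives lower bounds on the localization error. [Pambukyan and Nersisyan, 2026] show that uniform sliding windows lose a factor two against the Bayes filter for Gaussian errors. Closest to our question are [Kaddouri and Ndaoud, 2026]. For a slowly switching symmetric two-state chain in independent Gaussian noise, they determine the Bayes clustering risk up to constant factors and give adaptive procedures, also in high dimension.

Universal denoisers ([Weissman et al., 2005], [Sivaramakrishnan and Weissman, 2008]) attain the Bayes risk of a fixed stationary signal in known independent noise, up to \(o(n)\). This gives no information about rare changes, because the Bayes risk is then of the order of the number \(T\) of changes, and \(T=o(n)\).

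In this paper we construct an estimator whose risk exceeds the Bayes risk by only \(o(T)\). It works at an unknown time scale, under time series errors, and from changes that cannot be detected individually up to clearly visible ones. The regime process need not be Markov or have finitely many states. For two states and Gaussian errors the estimator also attains the Bayes misclassification risk, with constant one.

The estimator selects a prior from a fixed list by a randomized version of the fractional Bayes factor of [O'Hagan, 1995]. Several ingredients are borrowed:

- splitting Gaussian data by added noise [Nemirovski, 2000];
- code length penalties [Barron and Cover, 1991];
- the link between predictive likelihood and squared error ([George et al., 2006], [Verdú, 2010]);
- the study of Bayes risks through mutual information ([Guo et al., 2005], [Wu and Verdú, 2011]).

One difficulty is that an invariance principle controls likelihoods only up to factors \(e^{o(T)}\), which can move a posterior mean arbitrarily. We overcome it by an oracle inequality that holds pathwise for the coupled data. A second difficulty is to obtain exact constants although some regimes are arbitrarily short. Here we show that their contribution can be removed by side information of finite entropy.

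The results have limits. The jumps must tend to zero, and the number of changes must grow somewhat faster than \(\log n\). We do not exploit a non-Gaussian error law. The estimator shows what is statistically attainable, and we make no claim about fast computation.

Section 2 introduces the model and the estimator and states the oracle inequality. Section 3 contains the efficiency theorems and their consequences for regimes and change points. All proofs are in Section 4.

## 2 A model-free smoother for multiple changes

### 2.1 Modeling random changes

Let \(\{Q(t):t\in\mathbb R\}\) be a strictly stationary process whose paths are right-continuous step functions with values in \([-1,1]\). Time is scaled so that the expected number of jumps in a unit interval is one. We observe
\[
X_i=f_i+\varepsilon_i,\qquad f_i=\mu+a_nQ(i/m_n),\qquad i=1,\dots,n. \tag{2.1}
\]
The baseline \(\mu\), the amplitude \(a_n>0\), the time scale \(m_n\in\mathbb N\) and the law of \(Q\) are unknown. This is a triangular scheme of the kind proposed in [Kirch and Muhsal, 2014].

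We identify a vector \((x_i)\) with the function \(t\mapsto x_{\lceil t\rceil}\) on \((0,n]\), and write \(\|\cdot\|\) and \(\langle\cdot,\cdot\rangle\) for the \(L^2\) norm and inner product. For a process \(W\), we denote by \(W(I)\) its increment over an interval \(I\) and by \(W(g)\) the integral of a step function \(g\).

**Assumption E.** There are a constant \(\tau>0\), an estimator \(\hat\tau\), known numbers \(r_n\ge\log n\) and \(0\le\eta_n\le1/2\), and (possibly on a larger probability space) a standard Wiener process \(W\), such that:

(i) \((\varepsilon,W)\) is independent of \(Q\);

(ii) \(P(\Omega_n)\to1\), where
\[
\Omega_n=\Big\{\sup_{I\subset(0,n]}\Big|\int_I\varepsilon-\tau W(I)\Big|\le\tau r_n,\quad \Big|\frac{\hat\tau^2}{\tau^2}-1\Big|\le\eta_n\Big\}.
\]

A strong invariance principle with long-run variance \(\tau^2\) and error \(O(n^\beta)\), \(0<\beta<1/2\), gives the first bound whenever \(r_n/n^\beta\to\infty\). This is Assumption E.2 of [Kirch and Muhsal, 2014].

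By the *Gaussian case* we mean i.i.d. \(N(0,\tau^2)\) errors with \(\hat\tau=\tau\). In that case every \(r_n\ge\log n\) and every \(\eta_n\) is admissible, and \(P(\Omega_n^c)\) decays faster than any power of \(n\).

The expected number of switches and the signal strength of a typical regime are
\[
T_n=n/m_n,\qquad \gamma_n=a_n^2m_n/\tau^2 .
\]
The estimator uses a sequence \(\delta=\delta_n\to0\) in \((0,1/2]\), for example \(\delta_n=1/\log\log n\) for large \(n\).

**Assumption S.** We have \(\liminf\gamma_n>0\) and
\[
\log n=o(\delta_n^2T_n),\qquad a_nr_n\log n+\eta_n\gamma_n\log^2n=o(\delta_n).
\]

In particular \(a_n\to0\) and \(m_n\to\infty\). For bounded \(\gamma_n\), the condition on \(a_nr_n\) says that \(m_n\) exceeds \(r_n^2\) by logarithmic factors. Up to such factors this is the usual lower bound on a MOSUM bandwidth, now imposed on the mean length of a regime instead of the minimal one.

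**Remark 2.1.** The long-run variance can be estimated by moving sums. Let \(\hat\tau^2\) be the average of the squares of
\[
(2G)^{-1/2}\Big(\sum_{i=k+1}^{k+G}X_i-\sum_{i=k-G+1}^kX_i\Big),\qquad k=G,3G,5G,\ldots\le n-G .
\]
Under the first bound in \(\Omega_n\), these statistics differ from i.i.d. \(N(0,\tau^2)\) variables by \(O(r_n/\sqrt G+a_n\sqrt G)\). Hence
\[
\hat\tau-\tau=O_P\big(r_n/\sqrt G+a_n\sqrt G+\sqrt{G/n}\big).
\]
For example, \(G=\lceil r_n^2\log^8n\rceil\) permits \(\eta_n=\log^{-3}n\) if \(a_nr_n\log^7n\to0\) and \(\liminf\gamma_n>0\).

### 2.2 The estimator

For a law \(H\) on \([-1,1]\), let \(\nu_{j,H}\) be the law of the step function on \([0,1]\) whose breakpoints form a Poisson process of rate \(j\) and whose levels are i.i.d. with law \(H\).

A *candidate* \(c\) consists of an index \(j\le n\), a block length \(b\in\{1,\dots,n\}\), a baseline \(\mu_c\in n^{-3}\mathbb Z\cap[-n,n]\), an amplitude \(a_c\in n^{-3}\mathbb Z\cap(0,1]\), and a law \(\nu_c\) of one of two types:

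(A) the \(j\)-th member of a fixed enumeration of the finitely supported laws, with rational weights, on step functions \([0,1]\to[-1,1]\) with rational breakpoints and levels;

(B) \(\nu_{j,H}\) conditioned on at most \(\log n\) jumps, where \(H\) is uniform either on \([-1,1]\) or on at most \(j\) points of \(n^{-3}\mathbb Z\cap[-1,1]\).

For \(n\ge3\) there are at most \(n^{14j}\) candidates with index \(j\). Thus \(\ell_c=15j\log n\) satisfies \(\sum_ce^{-\ell_c}\le1\).

The prior \(\Pi_c\) cuts \((0,n]\) into \(N_c=\lceil n/b\rceil\) blocks. On each block it places an independent copy of \(\mu_c+a_ch(t/b)\), where \(h\sim\nu_c\) and \(t\) is the time since the start of the block. The last copy is cut off at \(n\).

Let \(\{B_s(t):0\le s\le1,\ 0\le t\le n\}\) be a centered continuous Gaussian process with covariance \((s\wedge s'-ss')(t\wedge t')\), independent of everything else. With \(\bar X\) the sample mean, put
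\[
\Lambda_s(g)=\frac{s}{\hat\tau^2}\Big(\langle X-\bar X,g-\bar X\rangle-\frac12\|g-\bar X\|^2\Big)+\frac{B_s(g-\bar X)}{\hat\tau},
\qquad Z_c(s)=\int e^{\Lambda_s}\,d\Pi_c .
\]
Let \(\pi_{c,s}=e^{\Lambda_s}\Pi_c/Z_c(s)\). Denote by \(\hat f_c\) and \(V_c\) the averages over \(s\in[1-\delta,1]\) of its mean and its variance. The variance of a random function always means its expected squared distance from its mean.

Let \(K_c\) be the maximal number of jumps under \(\nu_c\), and define
\[
v_c=\frac{|\mu_c-\bar X|+(2K_c+1)a_c}{\hat\tau},\qquad
S_b=\sup_{|I|\le b}\frac1{\hat\tau}\Big|\int_I(X-\bar X)\Big|+\sup_{s,\,|I|\le b}|B_s(I)|,
\]
\[
\kappa_c=(2r_n+\eta_nS_b)v_c+\eta_nbv_c^2 .
\]
The observable number \(\kappa_c\) bounds the error made on one block by treating the data as Gaussian with variance \(\hat\tau^2\). Set
\[
\operatorname{pen}(c)=\frac{2\ell_c}{\delta^2}+\frac{4N_c\kappa_c}{\delta}+\frac{4(e^{2\kappa_c}-1)^2V_c}{\delta\,\hat\tau^2}.
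\]
Our estimator is \(\hat f_{\hat c}\), where
\[
\hat c\in\arg\min_c\Big\{-\frac2\delta\log\frac{Z_c(1)}{Z_c(1-\delta)}+\operatorname{pen}(c)\Big\}. \tag{2.2}
\]
We average it over each cell \((i-1,i]\) to obtain a vector \(\hat f\), which can only decrease the loss. By Jensen's inequality, the randomization can be removed by averaging over \(B\) without harming the risk bounds below.

### 2.3 An oracle inequality

The process \(W_s=sW+B_s\) is a Brownian sheet. If the data were \(f\) plus Gaussian white noise of variance \(\tau^2/s\), the posterior under \(\Pi_c\) would be
\[
\pi^G_{c,s}(dg)\propto\exp\Big(\frac{W_s(g-f)}{\tau}-\frac{s\|g-f\|^2}{2\tau^2}\Big)\Pi_c(dg). \tag{2.3}
\]
Let \(g_c(s)\) be its mean and let \(A_c=\delta^{-1}\int_{1-\delta}^1\|g_c(s)-f\|^2ds\). The next theorem compares the loss of \(\hat f\) on the actual data with that of the best candidate on Gaussian data.

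**Theorem 2.1.** Let \(f\) be any signal that is independent of \((\varepsilon,W)\). There is a random variable \(\xi\ge0\) with \(E\xi\le2\) such that on \(\Omega_n\)
\[
\|\hat f-f\|^2\le\frac{1+\delta}{1-\delta}\,\min_c\Big\{(1+\delta)A_c+2\tau^2\operatorname{pen}(c)+\frac{4\tau^2\xi}{\delta^2}\Big\}.
\]

## 3 Asymptotic efficiency

Our benchmark is the Bayes risk
\[
\mathcal B_n=E\|f-E(f\mid X_1,\dots,X_n)\|^2,
\]
computed for i.i.d. \(N(0,\tau^2)\) errors with \(\mu,a_n,m_n,\tau\) and the law of \(Q\) known. These errors satisfy Assumption E. Hence no estimator, even one that knows the regime model, can guarantee a smaller risk under that assumption.

### 3.1 Changes at the limit of detectability

Let \(Y_\gamma\) be the observation of \(\sqrt\gamma\,Q\) in standard white noise on the whole line, and put
\[
R(\gamma)=\gamma\,E\operatorname{Var}(Q(0)\mid Y_\gamma).
\]
Since \(R(\gamma)/\gamma\) is non-increasing, \(R\) has at most countably many discontinuities. For the symmetric two-state chain it was computed by [Yao, 1985].

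**Theorem 3.1.** Let Assumptions E and S hold and let \(\gamma_n\to\gamma\in(0,\infty)\). Then, for every regime process \(Q\) as in Section 2.1,
\[
\limsup_{n\to\infty}\frac{E\big[\|\hat f-f\|^2\,1_{\Omega_n}\big]}{\tau^2T_n}\le R(\gamma).
\]
If \(R\) is continuous at \(\gamma\), then \(\mathcal B_n/(\tau^2T_n)\to R(\gamma)\).

### 3.2 Detectable changes

For \(\gamma_n\to\infty\) we assume that the change points cannot be predicted exactly from the rest of the path.

**Assumption R.** Either \(H\) is uniform on a finite subset of \([-1,1]\) and \(\chi=0\), or \(H\) is uniform on \([-1,1]\) and \(\chi=1\). Moreover:

(i) For every \(w\in\mathbb N\) there are \(C\) and \(j\) such that the law \(P_w\) of \(\{Q(wt):0\le t\le1\}\) satisfies \(P_w\le C\nu_{j,H}\).

(ii) Given that a fixed interval contains exactly one jump, and given the path outside this interval, the position of the jump has a density. If \(\chi=1\), the level at a fixed time also has a density, given the endpoints of its regime and the path outside that regime.

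This holds for any function of a stationary irreducible Markov chain with finitely many states. It also holds for stationary renewal change points with a bounded duration density and levels that form an independent stationary Markov chain, either on a finite set or on \([-1,1]\) with a bounded transition density. In these cases the density of a path with \(k\) transitions is at most exponential in \(k\), which gives (i), and the Markov property gives (ii).

**Theorem 3.2.** Let Assumptions E, S and R hold and let \(\gamma_n\to\infty\). Then
\[
\limsup_{n\to\infty}\frac{E\big[\|\hat f-f\|^2\,1_{\Omega_n}\big]}{\tau^2T_n}\le2+\chi=\lim_{n\to\infty}\frac{\mathcal B_n}{\tau^2T_n}.
\]

**Remark 3.1.** Each location costs \(2\tau^2\). Each level costs \(\tau^2\) in the continuous case and nothing in the finite case, and the estimator is not told which case holds. The divergence of \(\gamma_n\) may be arbitrarily slow.

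For comparison, misplacing a jump of size \(d\) by \(x\) costs \(d^2|x|\). The limit law of the least squares location estimator, \(\arg\max\{W(x)-|x|/2\}\), has mean absolute value \(3\), as one computes from the density in [Yao, 1987]. By scaling, the MOSUM limit \(\arg\max\{W(x)-|x|/\sqrt6\}\) of [Kirch and Muhsal, 2014] has mean absolute value \(9/2\).

### 3.3 Hidden Markov models, regimes and change points

For hidden Markov models the two theorems combine without exceptions.

**Theorem 3.3.** Let \(Q\) be a function of a stationary irreducible continuous-time Markov chain with finitely many states. Then \(R\) is positive and continuous on \((0,\infty)\). Under Assumptions E and S alone,
\[
E\big[\|\hat f-f\|^2\,1_{\Omega_n}\big]\le(1+o(1))\,\mathcal B_n .
\]

In the Gaussian case \(\hat f\) reproduces the Bayes smoother itself, and with it the optimal decoding of two regimes.

**Corollary 3.1.** Consider the Gaussian case in the setting of Theorem 3.2 or 3.3, or of Theorem 3.1 with \(R\) continuous and positive at \(\gamma\).

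a) We have \(E\|\hat f-f\|^2/\mathcal B_n\to1\) and \(E\|\hat f-E(f\mid X)\|^2=o(\mathcal B_n)\).

b) Let \(Q\) take the values \(\pm1\) and let \(\mu=0\). Then the expected number of time points misclassified by \(\operatorname{sign}(\hat f_i)\) is \(1+o(1)\) times that of the Bayes classifier.

Finally we estimate the change points. Let \(k_1<\dots<k_q\) be the change points of the vector \(f\), with jumps \(d_j\). Let \(\tilde f\) minimize \(\|\hat f-g\|^2+\lambda_n\hat\tau^2q(g)\) over all vectors \(g\), where \(q(g)\) is the number of changes of \(g\). Put \(\hat q=q(\tilde f)\).

**Corollary 3.2.** In the setting of Theorem 3.2, let \(\lambda_n\to\infty\), \(\lambda_n=o(x_n)\) and \(x_n=o(\gamma_n)\). Then \(\hat q=q+o_P(T_n)\). For all but \(o_P(T_n)\) indices \(j\), the vector \(\tilde f\) has a change point within distance \(x_n\tau^2/d_j^2\) of \(k_j\).

## 4 Proofs

We take \(\tau=1\), which only rescales the grids in Section 2.2 by a constant. We drop the index \(n\) from \(a,m,T,r,\eta\).

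### 4.1 Proofs of Section 2

**Lemma 4.1.** Let \(\pi,\pi'\) be laws of a random function \(g\), with \(d\pi'\propto e^{\phi}d\pi\) and \(|\phi|\le\kappa\). Then
\[
\|E_{\pi'}g-E_\pi g\|^2\le(e^{2\kappa}-1)^2\operatorname{Var}_\pi g,\qquad \operatorname{Var}_{\pi'}g\le e^{2\kappa}\operatorname{Var}_\pi g .
\]

**Proof.** We have \(e^{-2\kappa}\le d\pi'/d\pi\le e^{2\kappa}\) and \(E_{\pi'}g-E_\pi g=E_\pi[(g-E_\pi g)(d\pi'/d\pi-1)]\). Also \(\operatorname{Var}_{\pi'}g\le E_{\pi'}\|g-E_\pi g\|^2\). ∎

**Proof of Theorem 2.1.** Condition on \(f\), and let \(Z_c^G(s)\) be the normalizing constant in (2.3). It is a mixture of exponential martingales in \(s\). By the stochastic Fubini theorem, \(dZ_c^G=Z_c^G\langle g_c(s)-f,dW_s\rangle\). Itô's formula gives
\[
-\frac2\delta\log\frac{Z^G_c(1)}{Z^G_c(1-\delta)}=A_c-\frac2\delta M_c,\qquad M_c=\int_{1-\delta}^1\langle g_c(s)-f,dW_s\rangle. \tag{4.1}
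\]
The quadratic variation of \(M_c\) is \(\delta A_c\), so \(E\exp(\pm\delta M_c-\delta^3A_c/2)\le1\). Put
\[
\xi=\max_c\big(\delta|M_c|-\delta^3A_c/2-\ell_c\big)^+ .
\]
A union bound gives \(P(\xi>x)\le2e^{-x}\), hence \(E\xi\le2\). Simultaneously for all \(c\),
\[
\frac2\delta|M_c|\le\delta A_c+\frac{2(\ell_c+\xi)}{\delta^2}. \tag{4.2}
\]

The rest of the proof is deterministic and takes place on \(\Omega_n\). Let \(g\) be in the support of \(\Pi_c\). On each block, \((g-\bar X)/\hat\tau\) is a linear combination of indicators of subintervals, with coefficients of total absolute value at most \(v_c\).

Replacing \(\hat\tau\) by \(1\) therefore changes the contribution of a block to \(\Lambda_s(g)\) by at most \(\eta(S_bv_c+bv_c^2)\). Replacing then \(\varepsilon\,dt\) by \(dW\) in the inner product, with \(\bar X\) held fixed, changes it by at most \(r\hat\tau v_c\le2rv_c\). After both replacements \(\Lambda_s(g)\) has become
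\[
W_s(g-f)-\frac s2\|g-f\|^2+\Big\{W_s(f-\bar X)+\frac s2\|f-\bar X\|^2\Big\}.
\]
The term in braces depends on neither \(g\) nor \(c\), and the error on each block is at most \(\kappa_c\). This has two consequences.

First, let \(D_c\) be the first term of the criterion (2.2), minus a suitable random constant that does not depend on \(c\). Then (4.1) and (4.2) yield
\[
|D_c-A_c|\le\delta A_c+p_c+\frac{2\xi}{\delta^2},\qquad p_c=\frac{2\ell_c}{\delta^2}+\frac{4N_c\kappa_c}{\delta}. \tag{4.3}
\]

Second, \(\pi_{c,s}\) and \(\pi^G_{c,s}\) are both products over the blocks, so Lemma 4.1 applies to each block with \(\kappa=\kappa_c\). We sum over the blocks and use Jensen's inequality, \((x+y)^2\le(1+\delta)x^2+2y^2/\delta\) and \(\hat\tau^2\le2\). This gives
\[
\|\hat f_c-f\|^2\le(1+\delta)A_c+\operatorname{pen}(c)-p_c. \tag{4.4}
\]

By (4.4), (4.3), the definition of \(\hat c\) and (4.3) again, every \(c\) satisfies
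\[
\frac{1-\delta}{1+\delta}\|\hat f-f\|^2\le D_{\hat c}+\operatorname{pen}(\hat c)+\frac{2\xi}{\delta^2}\le(1+\delta)A_c+2\operatorname{pen}(c)+\frac{4\xi}{\delta^2}.\qquad∎
\]

### 4.2 Proofs of Section 3

Let \(h\) be a random function on a bounded interval, with law \(P\) and \(E\|h\|^2<\infty\). Let \(Y_u\) be the observation of \(\sqrt u\,h\) in independent standard white noise. For a prior \(\nu\) put
\[
\psi(u;P,\nu)=u\,E\|h-E_\nu(h\mid Y_u)\|^2,\qquad \psi(u)=\psi_P(u)=\psi(u;P,P).
\]
We write \(\psi(u\mid U)\) for the corresponding Bayes risk when a variable \(U\) is revealed as well, the noise being independent of \((h,U)\). Then \(\psi(u\mid U)\le\psi(u)\), and both \(\psi(u)/u\) and \(\psi(u\mid U)/u\) are non-increasing.

With \(\mathcal I\) denoting mutual information, [Guo et al., 2005] proved that
\[
\mathcal I(h;Y_u)=\frac12\int_0^u\psi(v)\frac{dv}v. \tag{4.5}
\]
In particular, \(\psi(u)\le2\,\mathcal I(h;Y_u)\le uE\|h\|^2\).

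**Lemma 4.2.** We have
\[
\int_0^\infty\big(\psi(u)-\psi(u\mid U)\big)\frac{du}u\le2\,\mathcal I(h;U).
\]
If \(\mathcal I(h;U)<\infty\), then \(\psi(u)\) and \(\psi(u\mid U)\) have the same upper limit and the same lower limit as \(u\to\infty\).

**Proof.** The inequality follows from (4.5) and
\[
\mathcal I(h;Y_u)-\mathcal I(h;Y_u\mid U)=\mathcal I(U;Y_u)\le\mathcal I(h;U).
\]
Suppose the integral is finite and fix \(z>1\). For large \(u\), each of the intervals \([u/z,u]\) and \([u,zu]\) contains a point \(v\) at which \(\psi(v)-\psi(v\mid U)\) is arbitrarily small. In the first interval \(\psi(u)\le z\psi(v)\), and in the second \(\psi(v\mid U)\le z\psi(u\mid U)\). Now let \(z\downarrow1\). ∎

The next two lemmas reduce both theorems to statements about white noise. Let \(f^\circ(t)=\mu+aQ(t/m)\). It differs from \(f\) only on unit cells that contain a jump, and there by at most \(2a\). Hence
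\[
E\|f-f^\circ\|^2\le4a^2T=o(T). \tag{4.6}
\]

**Lemma 4.3.** For every \(z>1\) we have \(\liminf\mathcal B_n/T\ge\liminf R(z\gamma_n)/z\).

**Proof.** By sufficiency, the Gaussian data are equivalent to observing \(f\) in white noise. Choose \(\theta\in(0,1)\) such that \(u_0+\theta=z\), where \(u_0=1/(1-\theta)\). For independent white noises \(\zeta_1,\zeta_2\), the observation can be written as the sum of
\[
Y=f^\circ+\sqrt{1-\theta}\,\zeta_1\qquad\text{and}\qquad U=f-f^\circ+\sqrt\theta\,\zeta_2 .
\]
Reveal both, and let \(\psi\) refer to \(h=f^\circ\). By (4.6),
\[
\sqrt{\mathcal B_n}\ge\sqrt{\psi(u_0\mid U)/u_0}-o(\sqrt T),\qquad \mathcal I(f^\circ;U)\le\frac{E\|f-f^\circ\|^2}{2\theta}=o(T).
\]
Monotonicity and Lemma 4.2 give
\[
\theta\,\frac{\psi(u_0\mid U)}{u_0}\ge\int_{u_0}^z\psi(u\mid U)\frac{du}u\ge\theta\,\frac{\psi(z)}z-o(T).
\]
Observing the whole line can only help, so \(\psi(z)\ge TR(z\gamma_n)\). ∎

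**Lemma 4.4.** Let Assumptions E and S hold, fix \(w\in\mathbb N\), and let \(P_w\) be the law of \(Q(w\,\cdot)\) on \([0,1]\). Suppose that either

a) \(\gamma_n\) is bounded and \(\nu\) is a fixed law of type (A), or

b) \(\nu=\nu_{j,H}\), where \(H\) is uniform on \([-1,1]\) or on at most \(j\) points, \(P_w\le C\nu\), and \(\psi_\nu\) is bounded.

Then
\[
\limsup_n\frac{E[\|\hat f-f\|^21_{\Omega_n}]}{T}\le\frac1w\limsup_n\sup_{1-\delta\le s\le1}\psi(sw\gamma_n;P_w,\nu).
\]
In the Gaussian case the indicator can be dropped.

**Proof.** Let \(\Omega_n'\) be the intersection of \(\Omega_n\) with the event
\[
|W(I)|+|B_s(I)|\le(1+\sqrt{|I|})\log n\quad\text{for all }s\text{ and }I .
\]
By Gaussian maximal inequalities, this event fails with a probability smaller than any power of \(1/n\). The loss is always \(O(n^3)\). So we may work on \(\Omega_n'\), and the last assertion follows in the same way.

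We apply Theorem 2.1 to the following candidate \(c\). Its block length is \(b=wm\), and \(\mu_c,a_c\) are the grid points nearest to \(\mu,a\). In case a), \(\nu_c=\nu\). In case b), \(\nu_c\) is \(\nu\) conditioned on at most \(\log n\) jumps, with the atoms of \(H\), if any, rounded to the grid.

*The penalty.* Assumption S gives \(n^{-1/2}=O(a)\) and \(r=o(\sqrt n)\). On \(\Omega_n'\) we therefore have \(|\bar X-\mu|=O(a\log n)\), and
\[
v_c=O(a\log n),\qquad S_b=O\big(r+(am+\sqrt m)\log n\big).
\]
It follows that \(\kappa_c=O(ar\log n+\eta\gamma_n\log^2n)=o(\delta)\). Also \(N_c\le T/w+1\) and \(\ell_c=O(\log n)\). Let \(V_c^G\) be the average variance of \(\pi^G_{c,s}\) over \(s\in[1-\delta,1]\). By Lemma 4.1, applied to each block, \(V_c\le e^{2\kappa_c}V_c^G\). Hence
\[
\operatorname{pen}(c)\le o(T)+o(1)V_c^G\quad\text{on }\Omega_n', \tag{4.7}
\]
with deterministic \(o\)-terms.

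*An ideal posterior.* Fix a block and \(s\in[1-\delta,1]\). All bounds below are uniform in both. Let \(g_h=\mu+ah(\cdot/b)\) on this block, and consider
\[
\pi^\circ(dh)\propto\exp\big(W_s(g_h-f^\circ)-s\|g_h-f^\circ\|^2/2\big)\,\nu(dh).
\]
Put \(u=sw\gamma_n\). On a complete block, the \(\pi^\circ\)-mean of \(g_h\) estimates \(f^\circ\) with risk \(\psi(u;P_w,\nu)/s\). This risk and the expected \(\pi^\circ\)-variance of \(g_h\) are \(O(1)\). In case a) this holds because \(a^2b=O(1)\). In case b) both are at most \(C\psi_\nu(u)/s\).

On an incomplete last block both quantities are \(O(\log n)\). This is clear in case a). In case b), (4.5) bounds them by a constant multiple of the mutual information under \(\nu\). That information is at most its value for a complete block, which is \(\frac12\int_0^u\psi_\nu(v)\,dv/v=O(\log n)\).

*Comparison with (2.3).* All losses and variances on a block are \(O(\gamma_n)\), and \(\gamma_n=O(n)\). We pass from \(\pi^\circ\) to \(\pi^G_{c,s}\) in three steps.

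1. In case b), conditioning \(\nu\) changes \(\pi^\circ\) in total variation by the posterior probability of more than \(\log n\) jumps. Its expectation is at most \(C\) times the prior probability, which is smaller than any power of \(1/n\). The effect on the risk and the expected variance is \(o(1)\).

2. The event that \(f^\circ\) has more than \(\log n\) jumps in the block contributes \(o(1)\). Its probability is at most \(w/\log n\) in case a), and smaller than any power of \(1/n\) in case b).

3. Outside this event \(\|f-f^\circ\|^2\le4a^2\log n=o(1)\) on the block. Replacing \(f^\circ\) by \(f\) changes the exponent by a term free of \(h\), plus \(s\langle g_h-\mu,f-f^\circ\rangle=O(a^2\log n)\). Rounding moves \(g_h\) uniformly by \(O(n^{-3})\), and on \(\Omega'_n\) it changes the exponent by \(o(1)\). So Lemma 4.1 applies with \(\kappa=o(1)\).

Summing over the blocks and using \(\log n=o(T)\), we obtain
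\[
E[A_c1_{\Omega_n'}]\le\frac Tw\sup_s\psi(sw\gamma_n;P_w,\nu)+o(T),\qquad E[V_c^G1_{\Omega'_n}]=O(T).
\]
Together with (4.7), \(\delta^{-2}=o(T)\) and Theorem 2.1, this proves the lemma. ∎

**Proof of Theorem 3.1.** Let \(\zeta\) be white noise on \([0,1]\) and let \(L_h(u)=\exp(\sqrt u\,\zeta(h)-u\|h\|^2/2)\). By a change of measure,
\[
\psi(u;P,\nu)=u\int E\Big[L_h(u)\,\Big\|h-\frac{\int h'L_{h'}(u)\,\nu(dh')}{\int L_{h'}(u)\,\nu(dh')}\Big\|^2\Big]P(dh).
\]
The map \((h,u)\mapsto L_h(u)\) is continuous from \(L^2[0,1]\times[0,\infty)\) into the space of integrable random variables. Let \(u_k\to u\), and let \(\nu_k\to\nu\) weakly, all laws living on functions bounded by one. By Skorokhod's representation, the numerator and the denominator converge in mean. The bounded ratio then converges in probability. Hence \(\psi(u;P,\nu)\) is jointly continuous in \((u,\nu)\).

Laws of type (A) approximate \(P_w\) weakly. Lemma 4.4 a) therefore bounds the upper limit in the theorem by
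\[
\frac{\psi_{P_w}(w\gamma)}w=\frac\gamma w\int_0^wE\operatorname{Var}\big(Q(0)\mid Y_\gamma\text{ on }[-t,w-t]\big)\,dt .
\]
As \(w\to\infty\), this tends to \(R(\gamma)\) by martingale convergence.

Applied in the Gaussian case, the same bound gives \(\limsup\mathcal B_n/T\le R(\gamma)\). By Lemma 4.3 and the monotonicity of \(R(u)/u\), we have \(\liminf\mathcal B_n/T\ge R(z\gamma)/z\) for every \(z>1\). If \(R\) is continuous at \(\gamma\), let \(z\downarrow1\). ∎

For Theorem 3.2 we first consider a single unknown parameter. Part b) of the next lemma is due to [Wu and Verdú, 2011].

**Lemma 4.5.** a) Let \(h=1_{[\vartheta,1]}\) with a random \(\vartheta\in[0,1]\). If \(\vartheta\) is uniform, then \(\psi\le2\). If \(\vartheta\) has a density, then \(\psi(u)\to2\) as \(u\to\infty\).

b) If \(h\) is a square integrable random constant, then \(\psi\le1\). If it has a density, then \(\psi(u)\to1\).

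**Proof.** Let \(\vartheta\) be uniform. After rescaling time, \(\psi(u)\) is the Bayes risk for a unit jump at a uniform position \(\vartheta\in[0,u]\). Revealing which of two subintervals contains the jump shows that \(u\psi(u)\) is superadditive. By Fekete's lemma, \(\psi(u)\to\psi^*=\sup\psi\). By (4.5), the mutual information divided by \(\log u\) then tends to \(\psi^*/2\).

For integer \(u\), conditioning on \(\lfloor\vartheta\rfloor\) bounds the information by \(\log u+1/2\). Hence \(\psi^*\le2\). A draw \(\vartheta'\) from the posterior therefore satisfies \(E|\vartheta-\vartheta'|=2\psi(u)\le4\). The differential entropy of \(\vartheta-\vartheta'\) is then at most \(\log(8e)\), so the information is at least \(\log u-\log(8e)\). Thus \(\psi^*=2\).

Next, \(\limsup\psi\le2\) for every law of \(\vartheta\) on \([0,1]\). To see this, shift the integer grid by an independent uniform variable and reveal the cell that contains \(\vartheta\). This carries information at most \(\log2\). The position of \(\vartheta\) within its cell is uniform. Observations outside \([0,1]\) can be simulated, because the signal is known there. The Bayes rule for a uniform position on the cell thus has risk at most \(2\), and Lemma 4.2 applies.

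In b), the sample mean shows that \(\psi\le1\) for every law. The standard normal law has \(\psi(u)\to1\).

It remains to treat general densities. Let \(P_0\) be the uniform law and \(d=2\) in a), and let \(P_0\) be the standard normal law and \(d=1\) in b). If \(P\le CP_0\) with \(C>1\), write \(P_0=C^{-1}P+(1-C^{-1})P'\). Revealing the component and using Lemma 4.2 gives
\[
C^{-1}\psi_P(u)+(1-C^{-1})\psi_{P'}(u)\to d .
\]
Since \(\limsup\psi_{P'}\le d\), we get \(\liminf\psi_P\ge d\). A general law with a density has the component \(P\wedge CP_0\), whose mass tends to one as \(C\to\infty\). Revealing whether the parameter was drawn from this component gives the same lower bound. ∎

Let \(k(h)\) be the number of jumps of \(h\) in \([0,1]\), and put \(D(h)=2k(h)+\chi(k(h)+1)\).

**Lemma 4.6.** Let \(\nu=\nu_{j,H}\), with \(H\) and \(\chi\) as in Assumption R, and let \(u\to\infty\).

a) If \(P\ll\nu\), then \(\liminf\psi_P(u)\ge E_PD\). Under Assumption R (ii), \(\liminf R(u)\ge2+\chi\).

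b) We have \(\psi_\nu(u)\to E_\nu D\). In particular, \(\psi_\nu\) is bounded.

c) If \(P\le C\nu\), then \(\limsup\psi(u;P,\nu)\le E_PD\).

**Proof.** a) Let \(h\) be either a function on \([0,1]\) with law \(P\), or the process \(Q\) on the line. The conditional densities in R (ii) exist in both cases, because they exist under \(\nu\) and are preserved by absolute continuity. Let \(L(t)\) be the length of the regime that contains \(t\).

Cut \([0,1]\) into \(2^i\) equal cells. For a cell \(I\) other than the first and the last, we bound \(u\int_IE\operatorname{Var}(h(t)\mid Y_u)\,dt\) from below. Reveal the number of jumps in \(I\).

- If there is one jump, reveal \(h\) outside \(I\). The conditional risk tends to \(2\) by Lemma 4.5 a).
- If there is none and \(\chi=1\), reveal the endpoints of the regime that contains \(I\), and \(h\) outside this regime. The conditional risk on \(I\) tends to \(\int_Idt/L(t)\) by Lemma 4.5 b).

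Sum over the cells and apply Fatou's lemma, first as \(u\to\infty\) and then as \(i\to\infty\). This gives
\[
\liminf_{u\to\infty}\,u\int_0^1E\operatorname{Var}(h(t)\mid Y_u)\,dt\ge2Ek(h)+\chi E\int_0^1\frac{dt}{L(t)}.
\]
For a function on \([0,1]\), the last integral equals \(k(h)+1\). For \(Q\) its expectation is one. This follows from stationarity, because \(\int_0^wdt/L(t)\) differs by at most one from the number of jumps in \([0,w]\), for every \(w\).

b) By a), only the upper bound is needed. Under \(\nu\), given \(k=k(h)\) and the successive levels, the jump times are uniform order statistics.

Fix \(\epsilon>0\). Let \(i\) be the first dyadic level at which the jumps lie in distinct cells that are at distance at least \(2^{-i}/\epsilon\) from each other and from \(\{0,1\}\). Let \(U\) consist of \(k\), \(i\), these cells and, if \(\chi=0\), the levels. Since \(P(i>l\mid k)=O((k+1)^22^{-l}/\epsilon)\) and \(k\) is Poisson, \(U\) has finite entropy.

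We now condition on the value of \(U\). The jump times are then independent, uniform on their cells, and independent of the levels. If \(\chi=0\), Lemma 4.5 a) bounds the conditional risk by \(2k\).

If \(\chi=1\), split \(Y_u\) into its part \(Y_u''\) on the \(k\) cells and its part \(Y_u'\) on the \(k+1\) intervals between them. By the chain rule,
\[
\mathcal I(h;Y_u)=\mathcal I(\text{levels};Y_u')+\mathcal I(\text{levels};Y_u''\mid Y_u')+\mathcal I(\text{times};Y_u\mid\text{levels}).
\]
By (4.5) and Lemma 4.5, the derivatives of the first and third terms with respect to \(\log u\) are at most \((k+1)/2\) and \(k\).

The times are independent of the levels and \(Y_u'\). The second term can therefore only grow if we condition on the times as well. Let \(\tilde h\) be the step function with the true jump times and with levels estimated by the means of \(Y_u'\). Each estimated level has variance at most \(\epsilon2^i/u\). So the second term is at most
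\[
\frac u2\,E\int_{\text{cells}}(h-\tilde h)^2\le\frac{k\epsilon}2 .
\]
Apply (4.5) on \([u/z,u]\) for some \(z>1\). By monotonicity, the conditional risk at \(u\) is at most \(z(3k+1+k\epsilon/\log z)\).

In both cases we average over \(U\) and apply Lemma 4.2. Letting \(\epsilon\downarrow0\) and then \(z\downarrow1\) gives \(\limsup\psi_\nu\le E_\nu D\). Boundedness follows because \(\psi_\nu(u)\le u\).

c) We may take \(C>1\) and write \(\nu=C^{-1}P+(1-C^{-1})P'\), where \(P'\ll\nu\). Then
\[
\psi_\nu(u)\ge C^{-1}\psi(u;P,\nu)+(1-C^{-1})\psi_{P'}(u).
\]
Apply b) to the left-hand side and a) to \(P'\). ∎

**Proof of Theorem 3.2.** Fix \(w\) and take \(\nu=\nu_{j,H}\) from Assumption R (i). Since \(\nu_{j,H}\le e^{j'-j}\nu_{j',H}\) for \(j'\ge j\), we may assume that \(j\) is at least the number of atoms of \(H\). By Lemmas 4.4 b) and 4.6, the upper limit in the theorem is at most
\[
\frac{E_{P_w}D}{w}=2+\chi+\frac\chi w .
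\]
Now let \(w\to\infty\). The Gaussian case gives the same upper bound for \(\mathcal B_n/T\). The lower bound follows from Lemmas 4.3 and 4.6 a). ∎

**Proof of Theorem 3.3.** Assumption R holds, so Lemma 4.6 a) and the monotonicity of \(R(u)/u\) show that \(R>0\). For continuity we use a path swapping argument in the spirit of [van den Berg, 1993]. Related results on conditional ergodicity are in [van Handel, 2009].

Let \(M\) be the underlying chain, and put
\[
R_w(\gamma)=\gamma\,E\operatorname{Var}\big(Q(0)\mid Y_\gamma,M(-w),M(w)\big)\le R(\gamma).
\]
By the Markov property, \(R_w\) involves only the observations on \([-w,w]\). Bayes risks on a bounded window are continuous in \(\gamma\), by the argument in the proof of Theorem 3.1. As an infimum of such risks, \(R\) is upper semicontinuous. It is also lower semicontinuous once we show that \(R_w(\gamma)\to R(\gamma)\) for every \(\gamma\).

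Let \(M'\) be a conditionally independent copy of \(M\) given \(Y_\gamma\), with associated process \(Q'\). The random set \(\mathcal A=\{i\in\mathbb Z:M(i)=M'(i)\}\) is stationary. Given \(Y_\gamma\), \(M'\) and all \(M(i)\) with \(i\ne0\), every value of \(M(0)\) has positive probability. Thus \(P(\mathcal A=\emptyset)>0\) would imply \(P(\mathcal A=\{0\})>0\), which contradicts stationarity. So \(\mathcal A\) is almost surely non-empty, and hence unbounded in both directions. The event \(E_w\) that it meets both \([-w,-1]\) and \([1,w]\) therefore has probability tending to one.

On \(E_w\), swap the two sequences between the first and the last point of \(\mathcal A\cap[-w,w]\). Given \(Y_\gamma\), the law of \((M(i))_{|i|\le w}\) is a product of nearest neighbor factors. The swap is thus an involution that preserves the conditional law of the pair. It fixes \(M(\pm w)\) and exchanges \(Q(0)\) and \(Q'(0)\). With \(F=E(Q(0)\mid Y_\gamma,M(-w),M(w))\), we conclude that
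\[
\frac{R(\gamma)-R_w(\gamma)}\gamma=E\big[F\,(Q(0)-Q'(0))\big]\le2P(E_w^c)\to0 .
\]

Finally, every subsequence of \((\gamma_n)\) has a further subsequence with a limit in \((0,\infty]\). Along it Theorem 3.1 or Theorem 3.2 applies. ∎

**Proof of Corollary 3.1.** a) The indicator can be dropped by Lemma 4.4, and \(\mathcal B_n\) is of order \(T\). It remains to use
\[
E\|\hat f-f\|^2=\mathcal B_n+E\|\hat f-E(f\mid X)\|^2 .
\]

b) Put \(y_i=E(f_i\mid X)/a\) and \(\hat y_i=\hat f_i/a\). The Bayes classifier has risk
\[
\sum_iE\frac{1-|y_i|}2\ge\sum_iE\frac{1-y_i^2}4=\frac{\mathcal B_n}{4a^2}.
\]
The excess risk of our classifier is \(\sum_iE|y_i|1\{\operatorname{sign}y_i\ne\operatorname{sign}\hat y_i\}\). If the signs differ, then \(|y_i|\le|y_i-\hat y_i|\). For \(0<\theta<1/2\) it follows that
\[
|y_i|\le2\theta(1-y_i^2)+(y_i-\hat y_i)^2/\theta ,
\]
as one sees by distinguishing \(|y_i|\le\theta\) from \(|y_i|>\theta\). By a), the excess risk is at most \((2\theta+o(1))\mathcal B_n/a^2\). Now let \(\theta\downarrow0\). ∎

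**Proof of Corollary 3.2.** Comparing \(\tilde f\) with \(f\) in its defining criterion gives
\[
\|\tilde f-f\|^2+2\lambda_n\hat\tau^2(\hat q-q)\le4\|\hat f-f\|^2=O_P(T).
\]
Since \(Eq\le T\), we get \(\hat q\le q+o_P(T)\) and \(\|\tilde f-f\|^2=O_P(\lambda_nT)\).

Let \(\Delta_j=\min(k_j-k_{j-1},k_{j+1}-k_j)\), with \(k_0=0\) and \(k_{q+1}=n\). Let \(\rho_j\) be the minimum of \(\Delta_j\) and the distance from \(k_j\) to the nearest change point of \(\tilde f\). On \((k_j-\rho_j,k_j+\rho_j]\) the vector \(\tilde f\) is constant, so its loss there is at least \(d_j^2\rho_j/2\). Each index lies in at most two such intervals. Hence \(\sum_jd_j^2\rho_j=O_P(\lambda_nT)\), and \(d_j^2\rho_j<x_n\) for all but \(o_P(T)\) indices.

Consider the jumps of \(Q\) in \([0,T]\) that are smaller than \(\epsilon\) or lie within \(\epsilon\) of another jump. Their expected number is \(\omega(\epsilon)T\), where \(\omega(\epsilon)\to0\) as \(\epsilon\downarrow0\). For large \(n\), every other jump, except at most two near the boundary, yields a change point with \(d_j^2\Delta_j\ge\epsilon^3\gamma_n/2\ge2x_n\).

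So for all but \(o_P(T)\) indices there is an estimated change point at distance less than \(x_n/d_j^2\le\Delta_j/2\) from \(k_j\). These estimated points are distinct, which gives \(\hat q\ge q-o_P(T)\). ∎
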